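# Online Constraint Tightening for Rare Violations in Stochastic Model Predictive Control: Subpolynomial Learning Time for Invertible Closed Loops with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-tightening parameters of a stochastic model predictive controller can be tuned during operation by recording violations. If the permitted violation probability is $\delta$, counting violations takes order $1/\delta$ steps, which rules out safety-critical applications. We show that $\exp(O(\sqrt{\log(1/\delta)}))$ steps suffice, which is asymptotically fewer than any power of $1/\delta$. The result holds for a convex constraint set and a uniformly ergodic, bi-Lipschitz closed loop on a compact state space, driven by additive, bounded, i.i.d. noise with a regular full-dimensional density. The noise law is unknown. The plant is an unknown member of a class that can be identified from local excitation, such as a bounded class of analytic functions. With high probability, the returned parameters satisfy the chance constraint and are nearly as cheap as the best parameters for a slightly smaller risk. The proof rests on a perturbation bound for stationary measures that controls the relative error of very small probabilities. For incrementally stable loops we prove a lower bound of the same form, even when the plant is known, and in a scalar example we find the exact constant in the exponent. Linear-quadratic predictive control with soft constraints, an invertible state matrix and a small model error is bi-Lipschitz. In contrast, a hard first-step constraint that is regularly active forces order $1/\delta$ steps on every distribution-free method that improves on the worst-case tightening.

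## I. Introduction

Many constrained systems are exposed to disturbances whose worst case is too unlikely to design for. Stochastic model predictive control (SMPC) exploits this by imposing chance constraints, which tolerate violations with a small probability $\delta$ [2], [3]. Its cheapest implementation solves a deterministic optimal control problem with tightened constraints. The quality of the controller then depends on the tightening: too little breaks the chance constraint, and too much wastes performance.

When the plant and the noise law are known, a tightening can be computed offline from quantiles, moment inequalities or sampled scenarios [3]–[5]. Otherwise it can be adapted to the observed violations [6], [7]. Capone, Brüdigam and Hirche [1] developed the latter idea for unknown nonlinear plants. They regard the stationary probability of constraint satisfaction as a function of the tightening, and learn it by Gaussian process regression on the violation indicators. Their guarantee is asymptotic and holds up to an additive margin, and they leave the rate of convergence open. The rate matters most when $\delta$ is small. Distinguishing a Bernoulli mean of $\delta/2$ from one of $2\delta$ takes order $1/\delta$ draws, which is prohibitive at $\delta=10^{-9}$.

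The same barrier appears in scenario and conformal certificates [8], [9]. Decision scaling [10] lowers it under assumptions on the tail of the uncertainty, but for a fixed scaling factor the sample size remains a power of $1/\delta$. Another approach is to estimate a transition model and propagate its uncertainty by dynamic programming [11], [12]. However, the general perturbation bounds for stationary measures are additive [13], so they again require a power of $1/\delta$. Relative perturbation bounds [14] need each transition probability to be accurate in relative terms, which fails as soon as a model error moves the edge of the noise support. For sums of a growing number of i.i.d. light-tailed variables, Huang, Lam and Liu [15] prove that truncating the summands has little effect on a rare event. They also derive heuristic estimates of the data required. Their analysis gives no finite-sample certificate and does not involve an unknown plant.

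This article shows that the barrier disappears when the closed loop is invertible. In such a loop, a very rare violation needs many extreme disturbances, each of which is common enough to have been observed. As a result, $n$ measurements determine stationary violation probabilities down to $\exp(-c\log^2 n)$, far below $1/n$.

### A. Contribution and Structure

Our contributions hold under the assumptions of Sections II–IV.

1. We prove that perturbing the closed loop by $\varepsilon$, with outliers confined to the noise support, raises a stationary violation probability $r$ to at most $(1+C\varepsilon^c)r+Ce^{-c\log^2\varepsilon}$ (Theorem 1).
2. We give a rule that tunes the tightening of an unknown plant in $\exp(O(\sqrt{\log(1/\delta)}))$ steps. With high probability, it meets the chance constraint without an additive margin and nearly minimizes the average cost over the tightening parameters (Theorem 2).
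3. We show that this order is necessary for every incrementally stable loop in our class, and that regularly active hard constraints require order $1/\delta$ (Theorem 3).
4. We determine the constant in the exponent for a scalar loop (Theorem 4).

The ingredients of the rule are known. They are set-membership identification [16], [17], Prokhorov-type ambiguity [18] and robust dynamic programming [19]. It is also known that stationary densities of scalar maps with bounded noise decay like $e^{-c\log^2 s}$ at distance $s$ from the edge of their support; see [20] and the references therein. Our notion of regularity resembles approximate differential privacy, whose improvement along noisy iterations is studied in [21]. To our knowledge, the relative perturbation bound and the resulting learning time are new.

Section II states the problem, and Section III treats the controller and the closed loop. Section IV constructs the learned bound on the violation probability. Section V presents the update rule and the main results, and Section VI works out an example. Section VII concludes. The remaining proofs are in the Appendix.

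### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $\mathbb B(x,s)$ for an open ball. The set of points within distance $s$ of a compact set $\mathcal W$ is $\mathcal W_s$. For a nonnegative function $V$, extended by zero outside its domain, we put
$$V^{[s]}(y)=\sup_{\mathbb B(y,s)}V,\qquad V_{[s]}(y)=\inf_{\mathbb B(y,s)}V .$$
Both envelopes are semicontinuous, hence measurable. We write $\operatorname{osc}_{\mathcal O}g=\sup_{z,z'\in\mathcal O}|g(z)-g(z')|$. The positive constants $c,C$ may change from line to line. They depend on the problem data, but not on the tightening, the risk level or the number of measurements.

## II. Problem Setup

Consider the system
$$x_{t+1}=f(x_t,u_t)+w_t. \tag{1}$$
The state and the input lie in known compact convex sets $\mathcal X\subset\mathbb R^d$ and $\mathcal U\subset\mathbb R^m$ with nonempty interiors. We write $z_t=(x_t,u_t)\in\mathcal Z=\mathcal X\times\mathcal U$. The disturbances are i.i.d. with an unknown law $P$ on a compact set $\mathcal W$. The unknown map $f$ belongs to a known class $\mathcal F$ of maps $\mathcal Z\to\mathbb R^d$, which is compact in the supremum norm and has a common Lipschitz constant. The constraint set $\mathcal S\subset\mathbb R^d$ is nonempty, closed and convex. The stage cost $l\ge0$ is Lipschitz.

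The controller $u_\gamma(x)$ depends on a tightening parameter $\gamma$ in a compact set $\Gamma\subset\mathbb R^{d_\gamma}$ and is Lipschitz in $(x,\gamma)$. For fixed $\gamma$, the closed loop is
$$x_{t+1}=F_\gamma(x_t)+w_t,\qquad F_\gamma(x)=f(x,u_\gamma(x)). \tag{2}$$
Throughout, we assume that $F_\gamma(\mathcal X)+\mathcal W$ lies in the interior of $\mathcal X$ for every $\gamma$. By compactness, this inclusion holds with a uniform margin.

Let $K_\gamma V(x)=\mathbb E\,V(F_\gamma(x)+w)$. Let $v$ be the indicator of $\mathcal X\setminus\mathcal S$, and put $l_\gamma(x)=l(x,u_\gamma(x))$. The long-term risk and cost are the monotone limits
$$r(\gamma)=\lim_{t\to\infty}\|K_\gamma^tv\|,\qquad J(\gamma)=\lim_{t\to\infty}\|K_\gamma^tl_\gamma\|.$$
They bound the corresponding expected time averages from every initial state, and they equal those averages when the loop is uniformly ergodic. We write $r_P$ when the noise law needs emphasis. The objective is to minimize $J(\gamma)$ subject to
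$$r(\gamma)\le\delta, \tag{3}$$
using as few steps of (1) as possible.

## III. Control Strategy and Closed-Loop Behavior

### A. Model predictive control with soft constraints

Our results apply to any controller as above. The motivating case is $\mathcal S=\{x:Hx\le h\}$, with $u_\gamma(x)$ the first optimal input of
$$
\begin{aligned}
\min_{u_0,\dots,u_{N-1}\in\mathcal U}\ &\sum_{\tau=1}^{N}\Big(u_{\tau-1}^\top Ru_{\tau-1}+\phi_\tau(y_\tau)+c_{\rm sl}\,|(Hy_\tau-h+g_\tau)^+|^2\Big)\\
\text{s.t. }\ &y_{\tau+1}=Ay_\tau+Bu_\tau,\qquad y_0=x .
\end{aligned}\tag{4}
$$
Here $(A,B)$ is a nominal model, $R\succ0$, the $\phi_\tau$ are convex quadratics, and $\gamma=(g_1,\dots,g_N)$. This is the formulation of [1], except that the slack variables are available at all times instead of only after a loss of feasibility. Theorem 3 shows that this difference can change the learning time drastically.

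### B. Closed-loop dynamics for fixed constraints

Choose $\Lambda\ge2$ such that $|F_\gamma(x)-F_{\gamma'}(x')|\le\Lambda(|x-x'|+|\gamma-\gamma'|)$.

**Assumption 1.** The following hold for all $\gamma\in\Gamma$ and $x,x'\in\mathcal X$.

- (i) There is a stationary measure $\pi_\gamma$ whose total variation distance from $K_\gamma^t(x,\cdot)$ is at most $\vartheta\varphi^t$, for constants $\vartheta$ and $\varphi<1$.
- (ii) $|F_\gamma(x)-F_\gamma(x')|\ge|x-x'|/\Lambda$.

Condition (i) follows from the drift and minorization conditions of [1] when the drift function is bounded on $\mathcal X$ [22]. It gives $r(\gamma)=\pi_\gamma(v)$ and $J(\gamma)=\pi_\gamma(l_\gamma)$. Condition (ii) is what we mean by invertibility. Our algorithm uses none of $\vartheta,\varphi,\Lambda$.

**Assumption 2.** The law $P$ has a density $p$ that vanishes outside $\mathcal W$. For some $\alpha\in(0,1]$, $b>0$ and all $s\in(0,1]$,
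$$\int\big(p^{[s]}-p_{[s]}\big)\le Cs^\alpha,\qquad P(\mathbb B(w,s))\ge cs^b\quad\text{for all }w\in\mathcal W .$$

Assumption 2 holds for every positive Hölder density on a compact convex body, including uniform and truncated Gaussian densities. It also allows densities that vanish polynomially at the boundary, such as triangular ones.

We call the loop *incrementally stable* if any two trajectories in $\mathcal X$ with the same $\gamma$ and the same disturbances in $\mathcal W$ satisfy $|x_t-x_t'|\le Ce^{-ct}$. This property is used only for lower bounds and for verifying the assumptions.

To describe errors in the model, define
$$\mathcal R_{\gamma,\varepsilon}V(x)=\mathbb E\,V^{[\varepsilon]}(F_\gamma(x)+w)+\varepsilon\sup_{w\in\mathcal W}V^{[\varepsilon]}(F_\gamma(x)+w). \tag{5}$$
This operator covers an adversary who moves the state by less than $\varepsilon$ at every step and who, with probability $\varepsilon$, replaces the disturbance by any point of $\mathcal W$.

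**Theorem 1.** *Let Assumptions 1 and 2 hold. For all sufficiently small $\varepsilon>0$, all $\gamma\in\Gamma$ and $L=\lceil\log^2\varepsilon\rceil$,*
$$\|\mathcal R_{\gamma,\varepsilon}^Lv\|\le(1+C\varepsilon^c)\,r(\gamma)+Ce^{-c\log^2\varepsilon},\qquad \|\mathcal R_{\gamma,\varepsilon}^Ll_\gamma\|\le J(\gamma)+C\varepsilon^c .$$

*Proof.* See Appendix A.

The additive term in the first bound is asymptotically smaller than every power of $\varepsilon$. This holds although the perturbed loop may visit states that the true loop never reaches.

## IV. Learning the Probability of Constraint Violation

During the first $n$ steps we apply a causal, possibly randomized *learning controller*. It must keep $z_t\in\mathcal Z$ for all disturbances in $\mathcal W$. It has to excite only a small region, provided that this region determines the plant.

**Assumption 3.** There are a ball $\mathcal O\subset\mathcal Z$, an integer $t_0\ge1$ and $\theta\in(0,1]$ with the following properties.

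- (i) Under the learning controller, $\Pr(z_{t+t_0}\in S\mid z_0,\dots,z_t)\ge c\operatorname{vol}(S\cap\mathcal O)$ for all $t$ and all Borel sets $S$.
- (ii) $\operatorname{osc}_{\mathcal Z}(f-f')\le C\,(\operatorname{osc}_{\mathcal O}(f-f'))^\theta$ for all $f'\in\mathcal F$.

The next lemma gives sufficient conditions for Assumptions 1 and 3.

**Lemma 1.**

- (a) *The controller (4) is Lipschitz in $(x,\gamma)$. If $A$ is invertible and $f(x,u)-Ax-Bu$ has a sufficiently small Lipschitz constant, then Assumption 1(ii) holds for some $\Lambda$.*
- (b) *If the maps in $\mathcal F$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $\mathcal Z$, then Assumption 3(ii) holds for every ball $\mathcal O\subset\mathcal Z$.*
- (c) *Let the loop be incrementally stable and let Assumption 2 hold. Then Assumption 1(i) holds. For any $\gamma_0\in\Gamma$ and any sufficiently small $\varsigma>0$, Assumption 3(i) holds for the following learning controller. At each step it applies, with equal probability, either $u_{\gamma_0}(x_t)$ or $(1-\varsigma)u_{\gamma_0}(x_t)+\varsigma\tilde u_t$, where $\tilde u_t$ is drawn uniformly from $\mathcal U$.*

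*Proof.* See Appendix D.

Part (b) covers every ball in the reproducing kernel Hilbert space of the squared-exponential kernel [23]. Thus we may place a kernel assumption on the plant, whereas [1] places one on the satisfaction probability.

From the data we form a model $\hat f$, residuals $\hat w_t=x_{t+1}-\hat f(z_t)$ for $0\le t<n$, a set $\hat{\mathcal W}$ and a radius $\rho$. There are two variants.

*Variant A (the set $\mathcal W$ is known).* Let $\mathcal F_n$ consist of all $f'\in\mathcal F$ with $x_{t+1}-f'(z_t)\in\mathcal W$ for every $t<n$. Choose any $\hat f\in\mathcal F_n$ and put
$$\hat{\mathcal W}=\mathcal W,\qquad \rho=4\max_{f'\in\mathcal F_n}\|f'-\hat f\|+3n^{-1/(4d)} .$$

*Variant B (the set $\mathcal W$ is unknown).* Choose $\hat f\in\mathcal F$ to minimize the sum of the side lengths of the smallest axis-parallel box containing the residuals. Put $\hat{\mathcal W}=\{\hat w_0,\dots,\hat w_{n-1}\}$ and $\rho=n^{-\kappa}$, for any fixed $\kappa$ with
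$$0<\kappa<\frac{\theta}{4(d+m+b)} .$$

In both variants, let $\hat F_\gamma(x)=\hat f(x,u_\gamma(x))$ and
$$\mathcal T_\gamma V(x)=\frac1n\sum_{t<n}V^{[\rho]}(\hat F_\gamma(x)+\hat w_t)+n^{-1/4}\sup_{w\in\hat{\mathcal W}}V^{[\rho]}(\hat F_\gamma(x)+w). \tag{6}$$
The first term replays the recorded disturbances. The second accounts for disturbances that the record underrepresents. The learned risk and cost are
$$\hat r_n(\gamma)=\min_{0\le L\le\lceil\log^2n\rceil}\|\mathcal T_\gamma^Lv\|,\qquad \hat J_n(\gamma)=\min_{0\le L\le\lceil\log^2n\rceil}\|\mathcal T_\gamma^Ll_\gamma\| . \tag{7}$$
Both are lower semicontinuous in $\gamma$, because the envelopes use open balls. The minimum in the following algorithm is therefore attained.

## V. Online Update of Constraint Parameters

**Algorithm 1** (inputs: $n$, $\delta$, and an objective, either $\hat J_n(\gamma)$ or a weighted sum $a^\top\gamma$).

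1. Apply the learning controller for $n$ steps.
2. Compute (7) with Variant A or B.
3. If no $\gamma\in\Gamma$ satisfies $\hat r_n(\gamma)\le\delta$, return nothing. Otherwise return a minimizer $\hat\gamma$ of the objective over these $\gamma$, and apply $u_{\hat\gamma}$ from then on.

The weighted sum is the objective used in [1]. Our main result is the following.

**Theorem 2.**

- (i) *With Variant A, $r\le\hat r_n$ on $\Gamma$ with probability at least $1-C_{\mathcal W}e^{-\sqrt n/4}$, where $C_{\mathcal W}$ depends only on $\mathcal W$. This holds for every law on $\mathcal W$, without Assumptions 1–3.*
- (ii) *Let Assumptions 1–3 hold. With either variant and $n\ge C$, with probability at least $1-e^{-\sqrt n/4}$, all $\gamma\in\Gamma$ satisfy*
$$r(\gamma)\le\hat r_n(\gamma)\le(1+Cn^{-c})\,r(\gamma)+Ce^{-c\log^2n},\qquad J(\gamma)\le\hat J_n(\gamma)\le J(\gamma)+Cn^{-c}. \tag{8}$$
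- (iii) *Let Assumptions 1–3 hold, let $\delta,\eta\in(0,1/2)$, and suppose that $\Gamma_\eta=\{\gamma\in\Gamma:r(\gamma)\le(1-\eta)\delta\}$ is nonempty. If*
$$n\ge\eta^{-C}\exp\big(C\sqrt{\log(1/\delta)}\big), \tag{9}$$
*then, with probability at least $1-\delta$, Algorithm 1 returns $\hat\gamma$ with $r(\hat\gamma)\le\delta$ and, according to the objective,*
$$J(\hat\gamma)\le\inf_{\Gamma_\eta}J+\eta\qquad\text{or}\qquad a^\top\hat\gamma\le\inf_{\Gamma_\eta}a^\top\gamma .$$
*For the second objective, suppose in addition that $\Gamma$ is convex and that every minimizer of $a^\top\gamma$ over $\Gamma$ violates (3). Then, on the same event, $(1-\eta)\delta\le r(\hat\gamma)\le\delta$.*

*Proof.* See Appendix B.

We next show that the form of (9) cannot be improved. An *$n$-step rule* is any randomized function of $w_0,\dots,w_{n-1}$ that returns a parameter or nothing. This includes every procedure that operates the plant for $n$ steps, even one that knows $f$. A rule *fails* under a noise law $Q$ if it returns $\hat\gamma$ with $r_Q(\hat\gamma)>\delta$. It is *$\delta$-valid* if it fails with probability at most $\delta$ under every law on $\mathcal W$. By Theorem 2(i), Variant A is $\delta$-valid for $n$ as in (9).

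**Theorem 3.** *The following hold for all sufficiently small $\delta$.*

- (i) *Let Assumptions 1 and 2 hold, and let the loop be incrementally stable. Suppose that, under $P$, a $\delta$-valid rule returns $\hat\gamma$ with $r_P(\hat\gamma)\ge\delta^2$ with probability at least $1/2$. Then $n\ge\exp(c\sqrt{\log(1/\delta)})$.*
- (ii) *Under the same conditions on the loop, there is a law $Q$, on a slightly larger support, that satisfies Assumptions 1 and 2 with constants independent of $\delta$ and has the following property. Suppose that a rule fails under $Q$ with probability at most $1/4$, and that under $P$ it returns $\hat\gamma$ with $r_P(\hat\gamma)>0$ with probability at least $1/2$. Then $n\ge\exp(c\sqrt{\log(1/\delta)})$.*
- (iii) *Let Assumption 1(i) hold and let $\mathcal S=\{x:h^\top x\le h_0\}$. Suppose that, for every $\gamma$, the function $h^\top F_\gamma$ attains its maximum over $\mathcal X$ on a set of $\pi_\gamma$-measure at least $q_0>0$. Suppose that, under $P$, a $\delta$-valid rule returns $\hat\gamma$ with $r_P(\hat\gamma)>0$ with probability at least $1/2$. Then $n\ge c\,\delta^{-1}\log(1/\delta)$.*

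*Proof.* See Appendix C.

Parts (i) and (ii) correspond to Variants A and B. They apply to each individual system, and they bind even rules that use only a tiny part of the permitted risk. Part (iii) describes an exact model with a hard first-step constraint that is always feasible and is active a fixed fraction of the time. Such a constraint collapses many states onto one hyperplane, from which a single disturbance can cause a violation. In particular, Assumption 1(ii) cannot be dropped.

**Remark 1.** Learning need not cause any violation. Suppose that a compact set $\mathcal X_0\subset\mathcal S\cap\mathcal X$ contains $x_0$ and contains $F_{\gamma_0}(\mathcal X_0)+\mathcal W$ in its interior. Then, for small $\varsigma$, the controller of Lemma 1(c) never leaves $\mathcal X_0$.

**Remark 2.** The guarantee also holds pointwise in time. On the events of Theorem 2, the proof gives $\|K_{\hat\gamma}^tv\|\le\delta$ for every $t\ge\lceil\log^2n\rceil$.

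### A. Discussion

Compared with [1], Theorem 2 provides a rate, removes the additive margin from (3), and controls the average cost. It needs no known mixing constants and no smoothness assumption on $r$. In exchange, it requires bounded additive noise, an invertible loop, and an identifiable plant class. The cost guarantee compares $\hat\gamma$ with other tightening parameters, not with arbitrary causal controllers.

The constant in (9) need not be known. For fixed $\eta$, the choice $n=\lceil\exp(\log^{2/3}(1/\delta))\rceil$ works for all small $\delta$. With Variant A, feasibility does not depend on that constant at all. Feasibility also survives if $\mathcal W$ is only an outer bound on the noise support, whereas the upper bounds in (8) use Assumption 2.

Our results concern small $\delta$ for a fixed system. The constants deteriorate with the dimension and with $\Lambda$, and those in Theorems 2 and 3 differ. Evaluating (7) requires dynamic programming over $\mathcal X$, and we make no claim of computational efficiency.

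## VI. Example

Consider the known scalar loop
$$x_{t+1}=\lambda x_t-(1-\lambda)\gamma+w_t,\qquad 0<\lambda<1, \tag{10}$$
with $\mathcal S=(-\infty,0]$, $\mathcal W=[-1,1]$, $\Gamma=[0,2/(1-\lambda)]$ and a large interval $\mathcal X$. Let $P$ be uniform. Up to an affine change of the tightening, (10) arises from (4) with $N=1$ when the penalty is always active and the input bounds are not. In that case $\lambda\to0$ as $c_{\rm sl}\to\infty$, and the limit $\lambda=0$ falls under Theorem 3(iii).

Even a very small risk can be worth using. For $\lambda=0.95$, the worst-case tightening is $\gamma=20$. The bound $\mathbb Ee^{tw}\le e^{t^2/6}$ shows that $\gamma=12$ already has risk below $10^{-9}$.

**Theorem 4.** *For (10), let $n^*(\delta)$ be the least $n$ for which some $\delta$-valid rule returns $\hat\gamma$ with $r_P(\hat\gamma)\ge\delta/2$ with probability at least $1/2$ under $P$. Then, as $\delta\to0$,*
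$$\log n^*(\delta)=(1+o(1))\sqrt{2\log(1/\lambda)\log(1/\delta)} .$$

*Proof.* Put $\ell=\log(1/\delta)$, $s=1/(1-\lambda)-\gamma$, $Y_j=1-w_j$ and $Y=\sum_{j\ge0}\lambda^jY_j$. For every noise law $Q$,
$$Q(Y<s)\le r_Q(\gamma)\le Q(Y\le s).$$
Let $G(s)=P(Y<s)$, which is continuous. If $k$ is the least integer with $2\lambda^k/(1-\lambda)\le s/2$, then
$$\prod_{j<k}\min\Big\{1,\frac{s\lambda^{-j}}{4k}\Big\}\le G(s)\le\prod_{j\ge0}\min\Big\{1,\frac{s\lambda^{-j}}2\Big\}.$$
Hence $-\log G(s)\sim\log^2s/(2\log(1/\lambda))$ as $s\to0$. The least $s_\delta$ with $G(s_\delta)=\delta/2$ therefore satisfies $\log(1/s_\delta)\sim\sqrt{2\ell\log(1/\lambda)}$. It suffices to prove $1/s_\delta\le n^*\le C\ell^4/s_\delta$.

For the lower bound, let $Q$ be the mixture of $P$ and a point mass at $1$, the latter with weight $\varepsilon=2s_\delta$. Under $Q$, each $Y_j$ is stochastically smaller than under $P$. Since $G(s)\le(s/2)G(s/\lambda)$, we obtain
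$$Q(Y<s_\delta)\ge\varepsilon G(s_\delta/\lambda)\ge2\delta .$$
Thus every $\gamma$ with $r_P(\gamma)\ge\delta/2$ is infeasible under $Q$. Because $Q^{\otimes n}\ge(1-\varepsilon)^nP^{\otimes n}$, validity gives $(1-\varepsilon)^n/2\le\delta$. So $n\ge1/s_\delta$ for small $\delta$.

For the upper bound, divide $[0,2]$ into equal bins of width $\zeta$, of order $s_\delta/\ell$. Return the parameter corresponding to $s_\delta$ if every bin has empirical frequency at most $(1+1/\ell)\zeta/2$, and return nothing otherwise. Take $n=\lceil C\ell^3/\zeta\rceil$. By the multiplicative Chernoff bounds, the test passes under $P$ with probability at least $1/2$. It passes with probability at most $\delta$ under any $Q$ that gives some bin a mass above $(1+2/\ell)\zeta/2$.

For any other $Q$, choose $k=O(\sqrt\ell)$ with $\lambda^k\le\zeta$, and let $G_k(s)=P(\sum_{j<k}\lambda^jY_j<s)$. Rounding each $Y_j$ down to the left end of its bin gives the first inequality below, and truncating the series gives the second:
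$$Q(Y\le s_\delta)\le(1+2/\ell)^kG_k\Big(s_\delta+\frac{\zeta}{1-\lambda}\Big),\qquad G_k\Big(s_\delta-\frac{2\zeta}{1-\lambda}\Big)\le\frac\delta2 .$$
Scaling volumes shows that $G_k(ts)\le t^kG_k(s)$ for $t\ge1$. Hence $Q(Y\le s_\delta)\le(1+C/\ell)^k\delta/2\le\delta$ for small $\delta$, and the rule is $\delta$-valid. ∎

## VII. Conclusion

For uniformly ergodic, invertible closed loops with regular bounded noise and an identifiable plant, a convex chance constraint at level $\delta$ can be tuned in $\exp(O(\sqrt{\log(1/\delta)}))$ steps. For incrementally stable loops, this is optimal up to the constant in the exponent. Softening the constraints can thus have a statistical benefit, because it preserves the invertibility that an active hard constraint destroys. The exact constant in higher dimensions, and noise that enters through fewer than $d$ channels, remain open.

## Appendix A – Proof of Theorem 1

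We fix $\gamma$ and omit it from the notation. We first show that, outside a set of very small probability, the stationary density cannot fall by much over a short distance.

**Definition 1.** A probability density $q$ on $\mathbb R^d$ is *$(s,D,\beta)$-regular* if there is a measurable function $q'$, called its core, with $0\le q'\le q$, $\int q'\ge1-\beta$ and
$$q'(x)\le Dq(y)\quad\text{for almost every pair }(x,y)\text{ with }|x-y|<s. \tag{11}$$

By Fubini's theorem and the $L^1$-continuity of translations, (11) is equivalent to
$$q'\le D\,q(\cdot+\upsilon)\ \text{ almost everywhere, for every }|\upsilon|<s. \tag{12}$$

Let $\mu$ be the law of $F(x)$ for $x\sim\pi$. Stationarity reads $\pi=\mu*p$, so $\pi$ has a density. Since $F$ is bi-Lipschitz, so does $\mu$. We identify these measures with their densities.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is a function $E(s)=Ce^{-c\log^2s}$ such that $\pi$ and $\mu$ are $(s,s^{-3d},E(s))$-regular for all $0<s\le1/\Lambda$.*

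*Proof. Step 1: the map.* Let $q$ be $(s,D,\beta)$-regular and vanish outside $\mathcal X$. We claim that its image $F_\#q$ is $(s/\Lambda,\Lambda^{2d}D,\beta)$-regular, with core $F_\#q'$.

For almost every $x$ with $q'(x)>0$, (11) gives $q>0$ almost everywhere on $\mathbb B(x,s)$. This ball therefore lies in the closed set $\mathcal X$. Its image is open by invariance of domain. The image of its boundary avoids $\mathbb B(F(x),s/\Lambda)$ by Assumption 1(ii). Since balls are connected,
$$F(\mathbb B(x,s))\supset\mathbb B(F(x),s/\Lambda).$$
By the change of variables formula, $(F_\#q)(F(x))=q(x)/|\det DF(x)|$ almost everywhere, and likewise for $q'$. The Jacobian lies in $[\Lambda^{-d},\Lambda^d]$, and $F$ maps null sets to null sets. The claim follows from (11).

*Step 2: the noise.* By Assumption 2, $p$ is $(s,1,Cs^\alpha)$-regular with core $p'=p_{[s]}$. If $q$ is $(s,D,\beta)$-regular, consider the function
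$$q'*p+(q-q')*p' .$$
By (12), its two terms are at most $D(q*p)(\cdot+\upsilon)$ and $(q*p)(\cdot+\upsilon)$ for $|\upsilon|<s$. It falls short of $q*p$ by $(q-q')*(p-p')$, whose mass is at most $Cs^\alpha\beta$. Hence $q*p$ is $(s,D+1,Cs^\alpha\beta)$-regular. The essential point is that the two exceptional masses multiply.

*Step 3: stationarity.* The density $\pi$ is $(1,1,1)$-regular with core zero. Apply Steps 1 and 2 repeatedly to the identity $\pi=(F_\#\pi)*p$, using $\Lambda^{2d}D+1\le\Lambda^{3d}D$ for $D\ge1$. This shows that $\pi$ is $(\Lambda^{-k},\Lambda^{3dk},\beta_k)$-regular for every $k\ge0$, where
$$\beta_k=C^k\Lambda^{-\alpha k(k+1)/2}.$$
By Step 1, $\mu$ is $(\Lambda^{-k-1},\Lambda^{3d(k+1)},\beta_k)$-regular. Choosing $k$ with $\Lambda^{-k-2}<s\le\Lambda^{-k-1}$ completes the proof. ∎

Regularity absorbs both extra disturbances and a small displacement of the constraint.

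**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $0<s\le1/\Lambda$.*

- (a) *If $\nu$ is a nonnegative measure on $\mathcal W_{s/2}$ with mass $\omega\le1$, then $\mu*\nu\le C\omega s^{-3d-b}\pi+\nu_0$, where $\nu_0$ has mass at most $E(s)$.*
- (b) *If $0<\sigma\le s/(4\sqrt d)$, then $\pi(v^{[\sigma]})\le(1+C\sigma s^{-3d-1})\,r+2dE(s)$.*

*Proof.* Let $\mu',\pi'$ be the cores from Lemma 2, and put $D=s^{-3d}$.

(a) For $w^*\in\mathcal W_{s/2}$ and $w\in\mathbb B(w^*,s)$, (12) gives $\mu'(\cdot-w^*)\le D\mu(\cdot-w)$. Integrate over this ball with respect to $P$. The ball has probability at least $cs^b$, so
$$\mu'(\cdot-w^*)\le CDs^{-b}\pi .$$
Now integrate with respect to $\nu$, and take $\nu_0=(\mu-\mu')*\nu$.

(b) Let $\upsilon$ range over the $2d$ coordinate vectors of length $\sqrt d\,\sigma$, taken with both signs. Their convex hull contains $\mathbb B(0,\sigma)$. Hence every $y\in\mathcal S$ with $v^{[\sigma]}(y)=1$ belongs to one of the sets
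$$S_\upsilon=\{y\in\mathcal S:y+\upsilon\notin\mathcal S\}.$$
By convexity, the translates $S_\upsilon+j\upsilon$, $j\ge1$, lie outside $\mathcal S$. They are therefore disjoint from $S_\upsilon$, and consequently from one another. By (12), $\pi'(S_\upsilon)\le D\pi(S_\upsilon+j\upsilon)$ whenever $j|\upsilon|<s$. There are at least $s/(2|\upsilon|)$ such $j$, and summing over them gives $\pi'(S_\upsilon)\le2Dr|\upsilon|/s$. Finally, $\pi(S_\upsilon)\le\pi'(S_\upsilon)+E(s)$, and we sum over $\upsilon$. ∎

*Proof of Theorem 1.* We first replace the adversary by a fixed noise density. Put $\sigma=\varepsilon^{1/(d+1)}\ge\varepsilon$. Since $V^{[\varepsilon]}(y)\le V^{[2\sigma]}(y')$ whenever $|y-y'|<\sigma$, averaging over a ball of radius $\sigma$ gives
$$\varepsilon\sup_{w\in\mathcal W}V^{[\varepsilon]}(F(x)+w)\le C\sigma\int_{\mathcal W_\sigma}V^{[2\sigma]}(F(x)+w)\,dw .$$
With the same constant $C$, define
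$$\tilde p=p^{[2\Lambda\sigma]}+C\sigma\mathbf 1_{\mathcal W_{3\Lambda\sigma}},\qquad \tilde KU(x)=\int U(F(x)+w)\,\tilde p(w)\,dw .$$
For small $\varepsilon$, the operator $\tilde K$ evaluates $U$ only on $\mathcal X$. Moving $x$ by less than $2\sigma$ moves $F(x)$ by less than $2\Lambda\sigma$. Therefore $(\mathcal R_\varepsilon V)^{[2\sigma]}\le\tilde K(V^{[2\sigma]})$ on $\mathcal X$, and by induction
$$\mathcal R_\varepsilon^LV\le\tilde K^L(V^{[2\sigma]}). \tag{13}$$
The density $\nu=\tilde p-p$ is nonnegative, is supported in $\mathcal W_{3\Lambda\sigma}$, and has mass $\omega\le C\sigma^\alpha$. For small $\varepsilon$ we have $(1+\omega)^L\le2$.

Next we remove the dependence on the initial state. Fix $\tau$ with $\vartheta\varphi^\tau\le1/8$. Any two measures $K^\tau(x,\cdot)$ have a common part of mass at least $3/4$. The Markov kernel $\tilde K/(1+\omega)$ dominates $K/(1+\omega)$. For small $\varepsilon$, its $\tau$-step laws thus have pairwise common parts of mass at least $1/2$, so it halves oscillations every $\tau$ steps. For bounded measurable $U\ge0$, this yields
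$$\|\tilde K^LU\|\le\pi\tilde K^LU+Ce^{-cL}\|U\| . \tag{14}$$

Finally, put $s=\sigma^{\alpha/(2(3d+b+1))}$. For small $\varepsilon$ we have $3\Lambda\sigma\le s/2$, so Lemma 3(a) gives
$$\pi\tilde K=\pi+\mu*\nu\le(1+\chi)\pi+\nu_0,\qquad \chi=C\sigma^{\alpha/2}.$$
Iterating this inequality yields
$$\pi\tilde K^L\le(1+\chi)^L\pi+\sum_{j<L}(1+\chi)^j\nu_0\tilde K^{L-1-j}.$$
Here $(1+\chi)^L\le1+C\varepsilon^c$, and the sum has mass at most $4LE(s)\le Ce^{-c\log^2\varepsilon}$. Together with (13) and (14), this proves
$$\|\mathcal R_\varepsilon^LV\|\le(1+C\varepsilon^c)\,\pi(V^{[2\sigma]})+Ce^{-c\log^2\varepsilon}\|V\| .$$
For $V=v$, apply Lemma 3(b) with radius $2\sigma$, noting that $\sigma s^{-3d-1}\le\sigma^{1/2}$. For $V=l_\gamma$, use $l_\gamma^{[2\sigma]}\le l_\gamma+C\sigma$ on $\mathcal X$. ∎

## Appendix B – Proof of Theorem 2

Partition $\mathbb R^d$ into cubes of diameter $\zeta=n^{-1/(4d)}$. The number of cubes that meet $\mathcal W$ is $M=O(n^{1/4})$. Let $P_n$ be the empirical law of $w_0,\dots,w_{n-1}$, and let $\mathcal E_1$ be the event
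$$\sum_{\text{cubes }S}|P_n(S)-P(S)|\le n^{-1/4}.$$
Hoeffding's inequality, applied to each union of these cubes, gives $\Pr(\mathcal E_1^c)\le2^Me^{-\sqrt n/2}$.

Call the estimates *accurate* if $\zeta<\rho/2$ and the following hold for all $x,\gamma,t$:

- the points $\hat F_\gamma(x)+\hat w_t$ and $F_\gamma(x)+w_t$ are within $\rho/2$ of each other;
- the sets $\hat F_\gamma(x)+\hat{\mathcal W}$ and $F_\gamma(x)+\mathcal W$ are within Hausdorff distance $\rho/2$.

**Lemma 4.** *If $\mathcal E_1$ holds and the estimates are accurate, then $K_\gamma V\le\mathcal T_\gamma V\le\mathcal R_{\gamma,2\rho}V$ for all $\gamma$ and all bounded measurable $V\ge0$.*

*Proof.* If $w\in\mathcal W$ lies in the same cube as $w_t$, then
$$V(F_\gamma(x)+w)\le V^{[\rho]}(\hat F_\gamma(x)+\hat w_t)\le V^{[2\rho]}(F_\gamma(x)+w). \tag{15}$$
By the Hausdorff condition, the same inequalities hold between the suprema over $\mathcal W$, $\hat{\mathcal W}$ and $\mathcal W$, respectively.

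Bound the integrand of $K_\gamma V(x)$ by its supremum on each set $S\cap\mathcal W$, and replace $P$ by $P_n$. This replacement costs at most $n^{-1/4}$ times the overall supremum. The left inequality in (15) then gives $K_\gamma V\le\mathcal T_\gamma V$.

For the other inequality, bound the middle term of (15) by the infimum of the right-hand side over $S\cap\mathcal W$, and replace $P_n$ by $P$. The supremum in (5) then appears with total weight $2n^{-1/4}\le2\rho$. ∎

**Lemma 5.** *Let Assumptions 2 and 3 hold and let $n\ge C$. With probability at least $1-Cne^{-cn^{3/4}}$, the estimates of either variant are accurate and $\rho\le Cn^{-c}$.*

*Proof.* Put $\xi=n^{-1/(4(d+m+b))}$. Let $\mathcal E_2$ be the event that for every $(z,w)\in\mathcal O\times\mathcal W$ there is $t<n$ with $|z_t-z|<\xi$ and $|w_t-w|<\xi$.

Take a $\xi/2$-net of $\mathcal O\times\mathcal W$ with at most $Cn$ points. In each block of $t_0+1$ steps, the last pair $(z_t,w_t)$ falls within $\xi/2$ of a given net point, in both components, with conditional probability at least $c\xi^{d+m+b}=cn^{-1/4}$. A union bound gives $\Pr(\mathcal E_2^c)\le Cne^{-cn^{3/4}}$. We now work on $\mathcal E_2$.

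*Variant A.* The estimates are always accurate, because $f\in\mathcal F_n$. To bound $\rho$, take $f'\in\mathcal F_n$ and $z\in\mathcal O$, and put $\Delta=f-f'$. Choose $w\in\mathcal W$ to maximize $\Delta(z)^\top w$. For some $t$, the point $w_t+\Delta(z_t)\in\mathcal W$ is within $C\xi$ of $w+\Delta(z)$. Maximality of $w$ forces $|\Delta(z)|\le C\xi$. Assumption 3(ii) then gives $\|\Delta\|\le C\xi^\theta$, so $\rho\le Cn^{-c}$.

*Variant B.* Put $\Delta=f-\hat f$, so that $\hat w_t=w_t+\Delta(z_t)$. On $\mathcal E_2$, the range of the $i$th coordinate of the residuals is at least the width of $\mathcal W$ in that coordinate, plus $\operatorname{osc}_{\mathcal O}\Delta_i-C\xi$. The residuals of $f$ itself lie in $\mathcal W$. Optimality of $\hat f$ therefore gives $\operatorname{osc}_{\mathcal O}\Delta\le C\xi$, and hence $\operatorname{osc}_{\mathcal Z}\Delta\le C\xi^\theta$. Now
$$\hat F_\gamma(x)+\hat w_t-F_\gamma(x)-w_t=\Delta(z_t)-\Delta(x,u_\gamma(x)),$$
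and the $w_t$ are $\xi$-dense in $\mathcal W$. By the choice of $\kappa$, both $\xi^\theta$ and $\zeta$ are $o(\rho)$. The estimates are thus accurate for large $n$. ∎

*Proof of Theorem 2.* All three operators in Lemma 4 are monotone, so its inequalities extend to their powers. Moreover, $r(\gamma)\le\|K_\gamma^Lv\|$ and $J(\gamma)\le\|K_\gamma^Ll_\gamma\|$ for every $L$. Since Variant A is always accurate, part (i) holds on $\mathcal E_1$.

For (ii), the events $\mathcal E_1$ and $\mathcal E_2$ hold together with probability at least $1-e^{-\sqrt n/4}$ for large $n$. On them, $\varepsilon=2\rho$ lies between $n^{-1/4}$ and $Cn^{-c}$. The horizon $\lceil\log^2\varepsilon\rceil$ is therefore admissible in (7), and Lemma 4 and Theorem 1 give (8).

For (iii), take the constant in (9) so large that $e^{-\sqrt n/4}\le\delta$ and that the error terms of (8) satisfy $Cn^{-c}\le\eta/2$ and $Ce^{-c\log^2n}\le\eta\delta/2$. Then
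$$\Gamma_\eta\subset\{\hat r_n\le\delta\}\subset\{r\le\delta\}.$$
Together with the cost bound in (8), this proves feasibility and both optimality claims.

It remains to prove tightness. By Assumption 2, $K_\gamma(x,\cdot)$ and $K_{\gamma'}(x,\cdot)$ differ by at most $C|\gamma-\gamma'|^\alpha$ in total variation. By Assumption 1(i), $r$ is thus a uniform limit of continuous functions. The feasible point $\hat\gamma$ does not minimize $a^\top\gamma$ over $\Gamma$. If $r(\hat\gamma)<(1-\eta)\delta$, a short move toward such a minimizer would stay in $\Gamma_\eta$ and lower the objective, which is a contradiction. ∎

## Appendix C – Proof of Theorem 3

Write $\ell=\log(1/\delta)$. We use one consequence of the Lipschitz bound. If $\gamma$ and each of $k$ consecutive disturbances change by at most $\iota$, and both trajectories stay in $\mathcal X$, then the final state changes by at most $3\Lambda^k\iota$.

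*Part (i).* Choose $s=e^{-C\sqrt\ell}$ such that $E(s)<\delta^2$ in Lemma 2. By incremental stability, there is $k\le C\sqrt\ell$ such that the initial state affects the state after $k$ steps by at most $s/4$. Partition $\Gamma$ into $N_\Gamma\le e^{C\sqrt\ell}$ cells of diameter at most $s\Lambda^{-k}/12$. Some cell $\Gamma_0$ satisfies
$$\Pr\nolimits_P\big(\hat\gamma\in\Gamma_0,\ r_P(\hat\gamma)\ge\delta^2\big)\ge\frac1{2N_\Gamma}.$$

Fix $\gamma_0\in\Gamma_0$ with $r_P(\gamma_0)\ge\delta^2$. The core of $\pi_{\gamma_0}$ has positive mass outside $\mathcal S$. By (11), the density $\pi_{\gamma_0}$ is positive almost everywhere on $\mathbb B(x,s)$ for some $x\notin\mathcal S$. Moving from $x$ directly away from its projection onto $\mathcal S$ shows that the set $\{\operatorname{dist}(\cdot,\mathcal S)>s/2\}$ has positive stationary measure. By stationarity, some initial state and some sequence $w_1^*,\dots,w_k^*\in\mathcal W$ lead into this set. By the choice of $k$ and of the cells, this sequence causes a violation from every initial state and for every $\gamma\in\Gamma_0$.

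Let $Q$ be the mixture of $P$ and the uniform law on the $k$ entries of this sequence, the latter with weight
$$\varepsilon=k(2\delta)^{1/k}\le e^{-c\sqrt\ell}.$$
Then $r_Q\ge(\varepsilon/k)^k=2\delta$ on $\Gamma_0$. Since $Q^{\otimes n}\ge(1-\varepsilon)^nP^{\otimes n}$, validity implies
$$\delta\ge\Pr\nolimits_Q(\hat\gamma\in\Gamma_0)\ge\frac{e^{-2n\varepsilon}}{2N_\Gamma}.$$
For small $\delta$, this forces $n\ge1/\varepsilon$.

*Part (ii).* Let $Q$ be the convolution of $P$ with the uniform law on $\mathbb B(0,\varepsilon)$, where $\varepsilon=e^{-c_1\sqrt\ell}$ and $c_1$ is chosen below. For small $\delta$, the set $\mathcal X$ remains invariant. The density of $Q$ lies between $p_{[\varepsilon]}$ and $p^{[\varepsilon]}$, so $P$ and $Q$ differ by at most $C\varepsilon^\alpha$ in total variation.

Convolution does not increase the integral in Assumption 2. Moreover, $Q(\mathbb B(w,s))\ge cs^{b+d}$ for $w\in\mathcal W_\varepsilon$ and $s\le1$, as is seen by confining each of the two summands to a ball of radius $s/2$. With $\tau$ as in Appendix A, the $\tau$-step laws under $Q$ have pairwise common parts of mass at least $1/2$ for small $\delta$. Hence $Q$ satisfies Assumptions 1 and 2 with uniform constants.

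Now take any $\gamma$ with $r_P(\gamma)>0$. Choose $k\le C\log(1/\varepsilon)$ such that the initial state affects the state after $k$ steps by at most $\varepsilon/4$. By stationarity, some sequence of $k$ disturbances in $\mathcal W$ leads from some initial state to a point outside $\mathcal S$. Add to its last entry a vector of length $\varepsilon/2$ that points directly away from $\mathcal S$. Every sequence that is entrywise within $\iota=\varepsilon\Lambda^{-k}/12$ of the modified one causes a violation from every initial state. Therefore
$$r_Q(\gamma)\ge(c\iota^{b+d})^k\ge e^{-C\log^2\varepsilon}>\delta,$$
provided that $c_1$ is small enough.

The event that the rule returns $\hat\gamma$ with $r_P(\hat\gamma)>0$ thus has probability at least $1/2$ under $P$ and at most $1/4$ under $Q$. This requires $Cn\varepsilon^\alpha\ge1/4$.

*Part (iii).* Let $\bar w$ maximize $h^\top w$ on $\mathcal W$. Let $Q$ be the mixture of $P$ and a point mass at $\bar w$, the latter with weight $\varepsilon=8\delta/q_0$. If $r_P(\gamma)>0$, then $\max_{\mathcal X}h^\top F_\gamma+h^\top\bar w>h_0$. Choose $\tau$ with $\vartheta\varphi^\tau\le q_0/2$. From any state, $\tau$ disturbances drawn from $P$ reach the set of maximizers with probability at least $q_0/2$. The disturbance $\bar w$ then causes a violation. Hence
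$$r_Q(\gamma)\ge(1-\varepsilon)^\tau\,\frac{q_0}{2}\,\varepsilon>\delta$$
for small $\delta$. Validity gives $(1-\varepsilon)^n/2\le\delta$, which proves the claim. ∎

## Appendix D – Proof of Lemma 1

(a) The objective of (4) is strongly convex in the inputs, and its gradient is Lipschitz in the inputs, $x$ and $\gamma$. The minimizer is therefore Lipschitz in $(x,\gamma)$.

Let $y=Ax+Bu_\gamma(x)$. The remaining optimal inputs solve the tail problem from $y$, so they are Lipschitz functions of $y$. Let $\psi(y)$ be the gradient of the state costs and penalties with respect to $y_1$, with those inputs held at their optimal values. It is also Lipschitz in $y$. The optimality condition for the first input states that $u_\gamma(x)$ minimizes $u^\top Ru+\psi(y)^\top Bu$ over $\mathcal U$. Hence $u_\gamma(x)$ and $x=A^{-1}(y-Bu_\gamma(x))$ are Lipschitz functions of $y$, uniformly in $\gamma$. This is Assumption 1(ii) for the nominal plant. It persists under a perturbation with a sufficiently small Lipschitz constant.

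(b) Let $z_0$ be the center of $\mathcal O$, and let $\Delta$ be a coordinate of $f-f'$. For $z\in\mathcal Z$, the function
$$\psi(t)=\Delta(z_0+t(z-z_0))-\Delta(z_0)$$
is holomorphic and bounded by a constant $C$ on a convex complex neighborhood $\Omega$ of $[0,1]$. It is bounded by $\operatorname{osc}_{\mathcal O}\Delta$ on an interval $[0,t_1]$ with $0<t_1<1$. Both $\Omega$ and $t_1$ can be chosen independently of $z$. The two-constants theorem [24, Sec. 4.3] gives
$$|\psi(1)|\le(\operatorname{osc}_{\mathcal O}\Delta)^\theta C^{1-\theta},$$
where $\theta>0$ is the harmonic measure of $[0,t_1]$ in $\Omega\setminus[0,t_1]$, seen from the point $1$.

(c) Drive two trajectories with the same disturbances for $t-1$ steps. By Assumption 2, the conditional laws of their next states differ by at most $Ce^{-c\alpha t}$ in total variation. This proves Assumption 1(i).

For small $\varsigma$, the learning controller keeps the state in $\mathcal X$, by the margin in Section II. Since $\int p_{[s]}>0$ for small $s$, we have $p\ge c$ on some ball $\mathbb B(w^\circ,s)$. By incremental stability, the iterates of $x\mapsto F_{\gamma_0}(x)+w^\circ$ converge uniformly to a fixed point $x^\circ$.

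Consider a sufficiently long, fixed number of steps in which the input is not perturbed and all disturbances are close to $w^\circ$. This event has probability at least $c$, and it leads from any initial state to a state $x$ with $|F_{\gamma_0}(x)-F_{\gamma_0}(x^\circ)|<s/2$. After one more unperturbed step, the state has density at least $c$ on $\mathbb B(x^\circ,s/2)$. For states near $x^\circ$, the perturbed input has density at least $c$ on a fixed ball in $\mathcal U$. This proves Assumption 3(i). ∎
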